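# Which Layer Learns What: The Curse of Depth and LayerNorm Scaling in Fixed-Attention Transformers Trained from Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep layers of Pre-LN Transformers are often redundant after training. LayerNorm Scaling (LNS), which multiplies the normalized input of layer $\ell$ by $1/\sqrt\ell$, is reported to help. This factor can be absorbed into the weights, so its benefit must arise in training. We prove both phenomena in a solvable setting. The attention patterns are fixed and hard, and all value, output and feed-forward matrices follow gradient flow on the population square loss, from initialization scale $\varepsilon\to0$ at fixed depth $L$. The task is a forest of supervised multi-hop retrieval skills, with one head per skill.

Suppose the forest has a unique heaviest root, $L$ is large, and the initialization is Gaussian. With high probability, Pre-LN spreads that root over all layers and puts its children in the last layer. Its remaining descendants stay unlearned for time $\varepsilon^{-\Omega(1)}$. The variance grows with depth, and all but a bounded number of layers become nearly identity maps that can be pruned. LNS instead puts every level-$k$ skill in layer $k$, and learns every forest of height at most $L$ in time $O(\log(1/\varepsilon))$. More generally, for distinct layer scales, the number of levels learned is the smaller of the height and the number of right-to-left maxima of the scales. On a chain of $L\ge3$ skills, Pre-LN learns two levels and LNS learns all $L$.

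## 1 Introduction

Many deep layers of a large language model can be removed at little cost (Gromov et al., 2024; Men et al., 2024). Sun et al. (2025) call this the *Curse of Depth*. They associate it with variance growth under Pre-Layer Normalization (Pre-LN), and they show experimentally that LayerNorm Scaling reduces it.

Their theory bounds variances and Jacobians for independent Gaussian weights, but their observations concern trained networks. Pre-LN and LNS also represent the same functions. Why, then, would training waste layers under one parameterization and use them under the other?

We answer this question for multi-hop retrieval with fixed attention patterns, under population gradient flow from vanishing initialization. All results below refer to this setting. The layers are trained simultaneously, and their matrices are unconstrained.

**A Race Between Layers.** Every layer competes for every skill. A layer's growth rate is its scale times the normalized amplitude of the prerequisite skill at its input. We prove that this law holds throughout training on the time scale $\log(1/\varepsilon)$, for every forest and every choice of scales (Lemma 3.1).

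**Why Pre-LN Wastes Depth.** With equal scales, the race for the heaviest root is a tie, and every layer learns a piece of it. That skill is therefore strongest near the top of the network. The last layer wins the race for its children, and no layer remains above to compute the grandchildren. We prove this for every single tree, and for every forest with a unique heaviest root provided no layer has a large share of the initialization (Theorem 3.2). Under the latter condition we also derive variance growth, small angular distances, nearly identity Jacobians and robustness to pruning (Theorem 3.3).

**Why LayerNorm Scaling Helps.** A decreasing scale awards each skill to the earliest layer that can compute it. The network then learns every forest of height at most $L$, which is the most that $L$ layers can represent. This follows from a classification of all schedules with distinct scales (Theorem 4.1).

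## 2 A Solvable Model of Depth

**Task.** Let $\mathcal F$ be a rooted forest of $n$ *skills*, with height $H\le L$. Skill $v$ has a weight $b_v>0$, a level $|v|$ and a parent $p(v)$. Roots have level 1 and a formal parent $0$, with $b_0=1$.

Each position $i$ of the context carries an independent uniform sign $s_i$. Each skill has a pointer map $\pi_v$ on positions. The skill follows its pointer and then applies its parent:
$$\varphi_0(i)=s_i,\qquad \varphi_v(i)=\varphi_{p(v)}(\pi_v i).$$
Fix a query position $i_0$ and orthonormal vectors $e_v\in\mathbb R^d$ for $v\in\mathcal F\cup\{0\}$. The embedding is $x_0(i)=s_ie_0$, and the target is $y=\sum_{v\in\mathcal F\cup\{0\}}b_v\varphi_v(i_0)e_v$.

**Network.** Let $\mathrm{LN}(x)=x/\sqrt{\eta+\|x\|^2}$ with $\eta>0$. Every layer has one head for each pointer. Given scales $a_1,\dots,a_L>0$, layer $\ell$ computes
$$\begin{aligned}x'_\ell(i)&=x_{\ell-1}(i)+\sum_{v\in\mathcal F}O_{\ell,v}V_{\ell,v}\,a_\ell\,\mathrm{LN}(x_{\ell-1}(\pi_vi)),\\ x_\ell(i)&=x'_\ell(i)+\mathrm{FFN}_\ell\big(a_\ell\,\mathrm{LN}(x'_\ell(i))\big),\end{aligned}\tag{1}$$
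where $O_{\ell,v}\in\mathbb R^{d\times d_h}$, $V_{\ell,v}\in\mathbb R^{d_h\times d}$ and $d_h\ge1$. Pre-LN is $a_\ell=1$, and LNS is $a_\ell=1/\sqrt\ell$.

The FFN is any real-analytic function of its input and weights whose value and weight gradient vanish at zero weights. Bias-free GELU and SwiGLU blocks qualify.

**Training.** Let $\theta$ collect all value, output and FFN weights. We study
$$\dot\theta=-\nabla\mathcal L(\theta),\qquad \mathcal L=\tfrac12\mathbb E\|x_L(i_0)-y\|^2,\qquad\theta(0)=\varepsilon\theta^0 .$$
We let $\varepsilon\to0$ with everything else fixed, and write $\Lambda=\log(1/\varepsilon)$. The following assumption is in force throughout.

**Assumption 2.1.**

1. Two sequences of at most $L+1$ pointers lead from a given position to the same position only if one is a rearrangement of the other.
2. For all $\ell,v$, we have $\mu_{\ell,v}:=\|(O^0_{\ell,v})^\top e_v+V^0_{\ell,v}e_{p(v)}\|^2>0$.

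Part 1 holds for a tree-shaped context. It also holds for a sequence in which the $j$-th head looks back $(L+2)^j$ positions. It implies that a level-$k$ skill needs at least $k$ layers. Part 2 holds almost surely whenever $\theta^0$ has a density.

**Definition 2.2.** Training *settles* if there are $T,\kappa>0$ such that, as $\varepsilon\to0$, the weights $\theta(T\Lambda)$ stay bounded and
$$\sup_{T\Lambda\le t\le\varepsilon^{-\kappa}}\|\theta(t)-\theta(T\Lambda)\|\to0 .$$
A *trained network* is then any limit point of $\theta(T\Lambda)$. In it, layer $\ell$ *holds* $v$ if $O_{\ell,v}V_{\ell,v}\ne0$. Skill $v$ is *learned* if the $e_v$-coordinate of the output equals that of $y$, and *missed* if this coordinate is zero.

## 3 Analysis of the Curse of Depth under Training

**Preliminaries.** Call $\theta$ *aligned* if its FFN weights vanish and
$$O_{\ell,v}=e_vu_{\ell,v}^\top,\qquad V_{\ell,v}=u_{\ell,v}e_{p(v)}^\top$$
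for some vectors $u_{\ell,v}$. The aligned points form a linear subspace $\mathcal A$. For general $\theta$, write $\theta=\bar\theta+z$ with $\bar\theta\in\mathcal A$ and $z\perp\mathcal A$. The coordinates of $\bar\theta$ are
$$u_{\ell,v}=\tfrac12\big(O_{\ell,v}^\top e_v+V_{\ell,v}e_{p(v)}\big).$$

Put $m_{\ell,v}=\|u_{\ell,v}\|^2$. Starting from $c_{\ell,0}=1$ and $c_{0,v}=0$ for $v\in\mathcal F$, define
$$c_{\ell,v}=c_{\ell-1,v}+m_{\ell,v}\beta_{\ell,v},\qquad \beta_{\ell,v}=\frac{a_\ell\,c_{\ell-1,p(v)}}{\rho_{\ell-1}},\qquad \rho_\ell^2=\eta+1+\sum_{v\in\mathcal F}c_{\ell,v}^2 .\tag{2}$$
In the network $\bar\theta$, the number $c_{\ell,v}$ is the amplitude of skill $v$ after layer $\ell$. Write $c_v=c_{L,v}$. Let $\tau_v$ be the first time at which $c_v=b_v/2$, and set $\tau_0=0$.

**Lemma 3.1 (the race).** *Fix $T>0$. For every forest and all scales, uniformly for $t\le T\Lambda$, we have $\|z(t)\|=O(\varepsilon)$ and*
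$$\log\frac{\|u_{\ell,v}(t)\|}{\|u_{\ell,v}(0)\|}=I_{\ell,v}(t)+O(1),\qquad I_{\ell,v}(t):=b_v\int_0^{\min(t,\tau_v)}\beta_{\ell,v}.\tag{3}$$

A head needs $I_{\ell,v}\approx\Lambda$ to reach order one. Once the skill is acquired, the race stops. A head that was slower by a constant factor is left with polynomially small weights.

### 3.1 Pre-LN Transformers

Suppose that $\mathcal F$ has a unique root $\star$ of largest weight. Let $K$ be the largest height of the other trees, with $K=0$ if there are none. Define the *initial share* of layer $\ell$ as
$$\omega_\ell=\mu_{\ell,\star}\Big/\sum_j\mu_{j,\star}.$$
For i.i.d. centered Gaussian $\theta^0$, the $\mu_{\ell,\star}$ are i.i.d. multiples of chi-squared variables. Hence $\max_\ell\omega_\ell=O(\log L/L)$ with probability tending to one as $L\to\infty$.

**Theorem 3.2.** *There is $\vartheta>0$, depending only on $(\mathcal F,b,\eta)$, with the following property. If $a_1=\dots=a_L$ and $\max_\ell\omega_\ell\le\vartheta$, then training settles. Every trained network is aligned and satisfies:*

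1. *The root $\star$ is learned and is held by every layer.*
2. *Each level-$k$ skill of another tree is learned and is held only by layer $k$.*
3. *Each child of $\star$ is learned and is held only by layer $L$.*
4. *Every other descendant of $\star$ is missed and is held by no layer.*

*If $K\le1$, these conclusions hold for every $L\ge\max(2,H)$ without the condition on the shares.*

The loss of a trained network is therefore $\frac12\sum_{v\text{ missed}}b_v^2$, and adding layers does not reduce it. The next theorem evaluates the diagnostics of Sun et al. (2025) on this network. We measure variance by $\|x_\ell(i)\|^2$, which tends to 1 in every layer at initialization.

**Theorem 3.3.** *Suppose the scales are equal and $\max_\ell\omega_\ell\le\vartheta$. There is $C$, depending only on $(\mathcal F,b,\eta)$, such that every trained network satisfies the following for $K<\ell<L$.*

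1. *Variance: $\|x_\ell(i)\|^2=A_0+c_{\ell,\star}^2$, where $A_0$ does not depend on $\ell$ and*
$$C^{-1}(\omega_1+\dots+\omega_\ell)\le c_{\ell,\star}\le C(\omega_1+\dots+\omega_\ell).$$
2. *Angular distance: the angle between $x_{\ell-1}(i)$ and $x_\ell(i)$ is at most $C\omega_\ell$.*
3. *Jacobian: the Jacobian of layer $\ell$ is within $C\omega_\ell$ of the identity, in the operator norm induced by $\max_i\|x(i)\|$.*
4. *Pruning: deleting layer $\ell$ raises the loss by at most $C\omega_\ell^2$.*

*In contrast, deleting one of the first $K$ layers raises the loss by at least $\frac12\min_{v\in\mathcal F}b_v^2$. The same holds for the last layer if $\star$ has a child.*

Under Gaussian initialization, each layer between $K$ and $L$ can thus be pruned at cost $O(\log^2L/L^2)$, with high probability. If $\star$ has grandchildren, these layers are nearly idle while skills that require depth remain unlearned.

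Here variance growth is a consequence of spreading $\star$ over all layers. It then lowers the rates $\beta_{\ell,v}$ of deep layers, which is why the other trees end up in the first $K$ layers. The proofs are in Appendix A.

## 4 LayerNorm Scaling

Now suppose the scales are distinct. Set $\ell_0=0$, and let $\ell_k$ maximize $a_\ell$ over $\ell>\ell_{k-1}$. This gives a sequence $\ell_1<\dots<\ell_J=L$. These are the *right-to-left maxima* of the schedule: the layers whose scale exceeds every later scale.

**Theorem 4.1.** *For distinct scales and every forest, training settles and every trained network is aligned. Each skill of level $k\le J$ is learned and is held only by layer $\ell_k$. Each skill of level greater than $J$ is missed.*

The allocation depends only on the order of the scales. It does not depend on the weights $b_v$ or on $\theta^0$. We have $J=L$ exactly when the scales decrease, which gives the following.

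**Corollary 4.2.** *A schedule with distinct scales learns every forest of height at most $L$ if and only if it is strictly decreasing. Under LNS, a level-$k$ skill is held only by layer $k$. Deleting a layer $\ell\le H$ then raises the loss by at least $\frac12\sum_{|v|\ge\ell}b_v^2$.*

The loss is nonincreasing in time, so Theorem 3.2 with $K=0$ and Theorem 4.1 give an exponential separation in training time.

**Corollary 4.3.** *Let $\mathcal F$ be a chain of $L\ge3$ skills with weights $b_1,\dots,b_L$. There are $T,\kappa>0$ such that, as $\varepsilon\to0$,*
$$\sup_{t\ge T\log(1/\varepsilon)}\mathcal L_{\rm LNS}(t)\to0,\qquad \inf_{t\le\varepsilon^{-\kappa}}\mathcal L_{\text{Pre-LN}}(t)\to\tfrac12\sum_{k\ge3}b_k^2 .$$

Both runs start from the same weights, and both architectures can represent the target exactly.

## 5 Comparison with Other Scaling Methods

For a chain of $L\ge3$ skills, our theorems give the following counts.

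| Method | Levels learned |
|---|---|
| Pre-LN | $2$ |
| Any constant scale, such as $1/\sqrt L$ or $1/L$ | $2$ |
| Pre-LN with scaled or depth-scaled initialization | $2$ |
| Strictly increasing scales | $1$ |
| I.i.d. continuous random scales | $1+\frac12+\dots+\frac1L$ on average |
| LNS, or any strictly decreasing scales | $L$ |

The third row holds because rescaling the initialization only changes $\theta^0$. The fifth holds because layer $\ell$ is a right-to-left maximum with probability $1/(L-\ell+1)$.

**Ordering versus variance control.** On the chain, LNS ends with a *larger* output variance than Pre-LN, because it has learned more skills. Pre-LN also fails when the $b_k$ are so small that its variance is nearly constant. In this model, the benefit of LNS comes from the order it imposes on the layers.

## 6 Related Work

**Ineffective Deep Layers.** The phenomenon studied here, its diagnostics and LNS are taken from Sun et al. (2025). Muhtar et al. (2026) extend their variance analysis to sparse models. Liu et al. (2026) give evidence that most layers act as an ensemble of similar small updates, and Theorem 3.3 derives behavior of this kind from training.

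The principle that early layers should learn first is advocated by Chen et al. (2026), who implement it by a residual warmup. Their Pre-LN ablation reports perplexity 14.98 for a fixed $1/\sqrt\ell$ branch scale, 15.21 for no scaling and 15.48 for $1/\sqrt L$. This is consistent with our distinction between decreasing and constant scales.

**Depth Scaling and Hierarchical Learning.** De and Smith (2020) and Hayou et al. (2021) study how normalization and branch scales affect signal propagation. Yang et al. (2024) and Bordelon et al. (2024) study training limits under uniform scales.

Hierarchical targets are provably learnable in several settings (Abbe et al., 2021; Allen-Zhu and Li, 2023; Daniely, 2026; Ren et al., 2026). Our supervision of every level follows Daniely's label hierarchies, whose targets are far more general than ours. The last two works train layerwise, so their algorithms prescribe the order in which layers learn. To our knowledge, no earlier theorem derives the allocation of skills to layers from the scale schedule, or separates LNS from Pre-LN under joint training.

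**Small Initialization.** Stagewise learning was analyzed by Saxe et al. (2014), and the picture of a race between pathways is due to Saxe et al. (2022). Tracking logarithms of weights on the time scale $\log(1/\varepsilon)$ follows work on diagonal networks (Berthier, 2023; Pesme and Flammarion, 2023) and diagonal attention (Boix-Adserà et al., 2023). Zhang et al. (2025) describe saddles and invariant manifolds for many architectures, with heuristic arguments that trajectories follow them. In our model we prove this tracking through every stage, with full matrices and normalization.

## 7 Conclusion

For fixed-attention Transformers trained on multi-hop retrieval from small initialization, the Curse of Depth results from a tie between layers. Equal scales spread the first skill through the whole network and leave no room to build on it. Decreasing scales break the tie in the order that composition requires, and the network then learns everything its depth permits.

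## Appendix A. Proofs

**Conventions.** Let $\bar a=\max_\ell a_\ell$. Replacing $(\theta,t)$ by $(\sqrt{\bar a}\,\theta,\bar at)$ divides the scales by $\bar a$. It preserves the gradient flow, the shares and the hypothesis on the FFN. So we assume $\bar a=1$, which gives $0\le\beta_{\ell,v}\le1$.

Constants never depend on $\varepsilon$. A constant is *uniform* if it depends only on $(\mathcal F,b,\eta)$ and on a stated radius $R$ or horizon $T$. How small $\varepsilon$ must be may depend on all the fixed data. We write
$$r_v=b_v-c_v,\qquad E=\tfrac12\sum_{v\in\mathcal F}r_v^2,\qquad g_{\ell,v}=-\frac{\partial E}{\partial m_{\ell,v}},$$
$$M_v=\sum_\ell m_{\ell,v},\qquad\psi=\sum_{v\in\mathcal F}c_v|r_v| .$$

We use one external result, a consequence of the Łojasiewicz inequality.

**Length theorem** (Kurdyka, 1998, Theorem 2, for a real-analytic function restricted to a ball). *For each $R$ there is a continuous increasing function $\sigma_R$ with $\sigma_R(0)=0$ and the following property. Any gradient-flow arc of $\mathcal L$ in the ball of radius $R$ along which $\mathcal L$ drops by $\delta$ has length at most $\sigma_R(\delta)$.*

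### A.1 Aligned networks

Let $W_{\ell,v}=O_{\ell,v}V_{\ell,v}$ and $F_w=\mathbb E[\varphi_w(i_0)\langle e_w,x_L(i_0)\rangle]$.

**Lemma A.1.** *At an aligned point, $x_\ell(i)=\sum_{v\in\mathcal F\cup\{0\}}c_{\ell,v}\varphi_v(i)e_v$ and $\mathcal L=E$. Moreover,*
$$\nabla_{W_{\ell,v}}F_w=\frac{\partial c_w}{\partial m_{\ell,v}}\,e_ve_{p(v)}^\top ,$$
*and $-\nabla\mathcal L$ is the aligned point with coordinates $g_{\ell,v}u_{\ell,v}$.*

*Proof.* We have $W_{\ell,v}=m_{\ell,v}e_ve_{p(v)}^\top$ and $\varphi_v^2=1$. The formula for $x_\ell$ follows from (1) by induction, and it gives $\mathcal L=E$.

Let $h_\ell(i)$ be the gradient of $\varphi_w(i_0)\langle e_w,x_L(i_0)\rangle$ with respect to $x_\ell(i)$. We claim that it is a combination of the vectors $\varphi_v(i)e_v$ with nonrandom coefficients. This holds for $\ell=L$, and the skip connection preserves it. Backpropagation through head $v$, from $i$ to $j=\pi_vi$, contributes a nonrandom multiple of
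$$D\mathrm{LN}(x_{\ell-1}(j))\,\varphi_{p(v)}(j)e_{p(v)}=\frac{\varphi_{p(v)}(j)e_{p(v)}}{\rho_{\ell-1}}-\frac{c_{\ell-1,p(v)}\,x_{\ell-1}(j)}{\rho_{\ell-1}^3}.$$
This has the required form at $j$, which proves the claim.

By Assumption 2.1, $\mathbb E[\varphi_{v'}(i)\varphi_{v''}(\pi_vi)]$ vanishes unless the pointers of $v'$ are those of $v''$ together with $\pi_v$. That condition forces $v'=v$ and $v''=p(v)$. Therefore
$$\nabla_{W_{\ell,v}}F_w=a_\ell\sum_i\mathbb E\big[h_\ell(i)\,\mathrm{LN}(x_{\ell-1}(\pi_vi))^\top\big]$$
is a multiple of $e_ve_{p(v)}^\top$. Differentiating $F_w=c_w$ in $m_{\ell,v}$ identifies the multiple.

Finally, $\nabla\mathcal L=-\sum_wr_w\nabla F_w$, and the FFN gradients vanish. The chain rule for $W=OV$ gives the last assertion. ∎

Unrolling (2) gives a path formula. If $v_1,\dots,v_k=v$ is the path from a root to $v$, then
$$c_{\ell,v}=\sum_{j_1<\dots<j_k\le\ell}\ \prod_{s=1}^k\frac{a_{j_s}m_{j_s,v_s}}{\rho_{j_s-1}} .\tag{4}$$

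**Lemma A.2.** *At aligned points of norm at most $R$, the following hold with uniform constants. We have $1\le\rho_\ell\le C$, $c_{\ell,v}\le Cc_{\ell,p(v)}$ and $|\partial c_{j,w}/\partial m_{\ell,v}|\le C$. Writing $w\succ v$ for strict descendants,*
$$g_{\ell,v}=r_v\beta_{\ell,v}+\sum_{w\succ v}r_wP^w_{\ell,v}+O(\psi),\qquad 0\le P^w_{\ell,v}\le CM_w .\tag{5}$$
*At every aligned point,*
$$\psi\le n\,\|\theta\|\,\|\nabla\mathcal L(\theta)\| .\tag{6}$$

*Proof.* The first two bounds follow from $M_v\le R^2$ and $\beta_{\ell,v}\le\min(1,c_{\ell-1,p(v)})$. The map $c\mapsto c/\rho$ is 1-Lipschitz on amplitude vectors with zeroth entry 1. So layer $\ell$ of (2) has Lipschitz constant at most $1+\sum_vm_{\ell,v}$. The product of these constants is at most $e^{R^2}$, which bounds the derivatives.

For (5), use $g_{\ell,v}=\sum_wr_w\,\partial c_w/\partial m_{\ell,v}$ and differentiate (4). Each product has at most $n$ denominators, with bounded logarithmic derivatives. The denominators therefore contribute $O(c_w)$. The numerators contribute $\beta_{\ell,v}$ if $w=v$, a term between $0$ and $CM_w$ if $w\succ v$, and zero otherwise.

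For (6), fix $v$. Multiply $c_{\ell,v}$ by $\zeta$ in every layer and keep all other amplitudes fixed. This deformation is realized by
$$m_{\ell,w}(\zeta)=m_{\ell,w}\,\zeta^{\mathbf 1[w=v]-\mathbf 1[p(w)=v]}\,\rho_{\ell-1}(\zeta)/\rho_{\ell-1}.$$
At $\zeta=1$ we have $|m_{\ell,w}'|\le2m_{\ell,w}$ and $dE/d\zeta=-c_vr_v$. By Cauchy–Schwarz,
$$c_v|r_v|\le2\sum m|g|\le\Big(2\sum m\Big)^{1/2}\Big(2\sum mg^2\Big)^{1/2}=\|\theta\|\,\|\nabla\mathcal L\| .$$
Summing over $v$ gives (6). ∎

**Lemma A.3.** *Let $\theta$ be aligned with norm at most $R$. Let $U$ be a set of skills containing all those with $r_v<0$. For $z\perp\mathcal A$,*
$$z^\top\nabla^2\mathcal L(\theta)z\ge-C\Big(\sum_{v\in U}|r_v|+\sum_{v\notin U}\sum_\ell\|u_{\ell,v}\|\Big)\|z\|^2 .$$

*Proof.* The left side equals
$$\mathbb E\|D_\theta x_L(i_0)\,z\|^2-\sum_vr_v\,z^\top\nabla^2F_v\,z .$$
The terms with $v\in U$ obey the stated bound.

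For $v\notin U$, obtain $\theta'$ from $\theta$ by setting $u_{\ell,v}=0$ for all $\ell$. This changes $\nabla^2F_v$ by $O(\sum_\ell\|u_{\ell,v}\|)$. Since $r_v\ge0$, it suffices to show that $z^\top\nabla^2F_v(\theta')z\le0$.

If $W_{\ell,v}=0$ for all $\ell$, the output is independent of $\varphi_v(i_0)$ by Assumption 2.1. So $F_v=0$, whatever the other weights are. Let $\delta O_\ell$ and $\delta V_\ell$ be the components of $z$ in head $(\ell,v)$. At $\theta'+sz$ we have $W_{\ell,v}=s^2\delta O_\ell\,\delta V_\ell$, and Lemma A.1 gives
$$F_v(\theta'+sz)=s^2\sum_\ell\beta_{\ell,v}(\theta')\,\langle\delta O_\ell^\top e_v,\ \delta V_\ell e_{p(v)}\rangle+O(s^3).$$
Orthogonality to $\mathcal A$ means $\delta O_\ell^\top e_v=-\delta V_\ell e_{p(v)}$. Every term in the sum is therefore nonpositive. ∎

Since $\nabla\mathcal L$ maps $\mathcal A$ into $\mathcal A$, its Hessian at an aligned point preserves $\mathcal A$. By symmetry, it also preserves $\mathcal A^\perp$. Taylor expansion at $\bar\theta$ gives, on bounded sets,
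$$\dot u_{\ell,v}=g_{\ell,v}u_{\ell,v}+O(\|z\|^2),\qquad\dot z=-\nabla^2\mathcal L(\bar\theta)z+O(\|z\|^2),\qquad\mathcal L=E+O(\|z\|^2).\tag{7}$$

### A.2 Proof of Lemma 3.1

Let $t_1$ be the smaller of $\varepsilon^{-1/4}$ and the first time at which $\|z\|=\varepsilon^{3/4}$.

For $U\subseteq\mathcal F$, put $E_U=\frac12\sum_{v\notin U}b_v^2$. List the distinct values as $E_0>\dots>E_N=0$, and let $\Delta$ be the smallest gap between them. We will use the identity
$$E-E_U=\tfrac12\sum_{v\in U}r_v^2-\sum_{v\notin U}\big(b_vc_v-\tfrac12c_v^2\big).\tag{8}$$

**Lemma A.4.** *On $[0,t_1]$ we have $\|\theta\|\le C$ and $\int\psi\le C$.*

*Proof.* Take $U=\{v:c_v\ge b_v/2\}$ in (8). Then $|r_v|\le2\psi/b_v$ on $U$, and $c_v\le2\psi/b_v$ off $U$. Hence $-C\psi\le E-E_U\le C\psi^2$, where $C$ depends only on the task.

Suppose $E_{j+1}\le E\le E_j-\delta/2$. If $E_U\le E_{j+1}$, then $E-E_{j+1}\le C\psi^2$. Otherwise $E_U\ge E_j$, and $\delta/2\le C\psi$. In both cases (6) gives
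$$\|\bar\theta\|\,\|\nabla\mathcal L(\bar\theta)\|\ge2\gamma(\delta)\sqrt{E-E_{j+1}},\tag{9}$$
where $\gamma(\delta)>0$ depends only on $\delta$ and the task.

Set $R_0=1$. Given $R_j$, choose $0<\delta_j\le\Delta/3$ with $\sigma_{R_j+1}(2\delta_j)<1$, and put
$$R_{j+1}=(R_j+1)\exp\big(2\sqrt{E_0}/\gamma(\delta_j)\big).$$
These numbers do not depend on $\varepsilon$. Stop the flow if its norm reaches $R_N+2$. Until then, replacing $\theta$ by $\bar\theta$ changes the norm, the loss and the gradient by $o(1)$.

We show by induction that $\|\theta\|\le R_j$ up to the first time at which $\mathcal L\le E_j+\delta_j$. For $j=0$, this time is zero. While $|\mathcal L-E_j|\le\delta_j$, the length theorem keeps the norm below $R_j+1$. While $E_{j+1}+\delta_{j+1}\le\mathcal L\le E_j-\delta_j$, inequality (9) gives
$$\|\theta\|\|\nabla\mathcal L\|\ge\gamma(\delta_j)\sqrt{\mathcal L-E_{j+1}}$$
for small $\varepsilon$. Since $\dot{\mathcal L}=-\|\nabla\mathcal L\|^2$, it follows that
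$$\frac d{dt}\log\|\theta\|\le\frac{\|\nabla\mathcal L\|}{\|\theta\|}\le-\frac2{\gamma(\delta_j)}\frac d{dt}\sqrt{\mathcal L-E_{j+1}} .\tag{10}$$
Integration completes the induction. Thus the norm never exceeds $R_N+1$.

The length theorem now bounds $\int\|\nabla\mathcal L\|$. By (6), $\psi\le C(\|\nabla\mathcal L(\theta)\|+\|z\|)$, and $\int_0^{t_1}\|z\|\le\varepsilon^{1/2}$. This bounds $\int\psi$. ∎

**Lemma A.5 (no forgetting).** *For $t\le t'\le t_1$,*
$$\log\frac{\|u_{\ell,v}(t')\|}{\|u_{\ell,v}(t)\|}=\int_t^{t'}g_{\ell,v}+o(1).\tag{11}$$
*None of $m_{\ell,v}$, $c_{\ell,v}$, $\beta_{\ell,v}$ decreases by more than a constant factor $C_1$ between $t$ and $t'$. Moreover, on $[0,t_1]$,*
$$c_v\le C\psi\ \text{ for }t<\tau_v,\qquad|r_v|\le C\psi\ \text{ for }t\ge\tau_v,\tag{12}$$
$$-C\psi\le g_{\ell,v}-b_v\beta_{\ell,v}\mathbf 1[t<\tau_v]\le C\Big(\psi+\sum_wM_w\mathbf 1[t<\tau_w]\Big).\tag{13}$$

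*Proof.* If $r_w<0$, then $c_w>b_w$, so $|r_w|\le\psi/b_w$. Hence (5) gives $g_{\ell,v}\ge-C\psi$. By (7) and Lemma A.4,
$$\|u_{\ell,v}\|\ge\varepsilon/C-C\varepsilon^{5/4}.$$
Dividing (7) by $\|u_{\ell,v}\|$ leaves an error $O(\varepsilon^{1/2})$, whose integral is $O(\varepsilon^{1/4})$. This proves (11).

The right side of (11) is bounded below, which gives the claim for $m$. The claims for $c$ and $\beta$ follow from (4) and the bounds on $\rho$.

Before $\tau_v$ we have $r_v\ge b_v/2$. After $\tau_v$ we have $c_v\ge b_v/(2C_1)$. These facts give (12), and substituting (12) into (5) gives (13). ∎

*Proof of Lemma 3.1.* Define
$$\chi=\psi+\sum_{\ell,v}\|u_{\ell,v}\|\mathbf 1[t<\tau_v].$$
Apply Lemma A.3 with $U=\{v:\tau_v\le t\}$. Together with (7), (12) and Grönwall's inequality, it gives
$$\|z(t)\|\le C\varepsilon\exp\Big(C\int_0^t\chi\Big)\qquad(t\le t_1).\tag{14}$$

Let $t_2$ be the first of three times: $T\Lambda$, $t_1$, and the time at which $\int\chi$ reaches $\sqrt\Lambda$. By (11) and (13), formula (3) holds on $[0,t_2]$ with error $O(1+\int\chi)=O(\sqrt\Lambda)$.

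Fix $(\ell,v)$ and put $t_e=\min(t_2,\tau_v)$. Until $\|u_{\ell,v}\|$ reaches $\varepsilon^{1/2}$, it contributes $o(1)$ to $\int\chi$. Suppose it first reaches this value at a time $t'\le t_e$. Then $b_v\int_0^{t'}\beta_{\ell,v}\ge\Lambda/3$, so $b_v\beta_{\ell,v}\ge1/(3T)$ at some time in $[0,t']$. By Lemma A.5,
$$b_v\beta_{\ell,v}\ge\gamma:=\frac1{3C_1T}\quad\text{on }[t',t_e].\tag{15}$$
The lower bound in (13) involves only $\psi$. It therefore yields
$$\|u_{\ell,v}(t)\|\le C\|u_{\ell,v}(t_e)\|\,e^{-\gamma(t_e-t)}\quad\text{on }[t',t_e].\tag{16}$$

Consequently $\int_0^{t_2}\chi=O(1)$, and (14) gives $\|z\|=O(\varepsilon)$. So $t_2=T\Lambda$ for small $\varepsilon$, and the error in (3) is $O(1)$. ∎

### A.3 Uniformity in depth, and settling

**Lemma A.6.** *On $[0,T\Lambda]$, the bounds in Lemma A.4, the constants $C$ and $C_1$ in Lemma A.5, and the error in (3) can be taken uniform. In particular, they do not depend on $L$ or $\theta^0$.*

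*Proof.* We repeat the induction of Lemma A.4 with an explicit estimate in place of the length theorem. Consider an initial time interval on which $\|\theta\|$ and $\int\psi$ are at most $R+1$. On it, the constants in Lemma A.5, (15) and (16) are uniform, by their proofs and Lemma A.2.

We claim that whenever $|\mathcal L-E_j|\le\Delta/3$,
$$|\mathcal L-E_j|\le C\|\nabla\mathcal L\|^2+O(\varepsilon),\tag{17}$$
with $C$ uniform. Since $\|z\|=O(\varepsilon)$, it suffices to prove this at $\bar\theta$.

Fix a small uniform $\psi_0>0$. If $\psi\ge\psi_0$, then (6) bounds the gradient from below, and (17) follows. Otherwise take $U=\{v:\tau_v\le t\}$. By (8) and (12),
$$|E-E_U|\le C\psi^2+C\sum_{v\notin U}c_v<\Delta/3,$$
so $E_U=E_j$. For $v\notin U$, each head has either $m_{\ell,v}<\varepsilon$ or, by (13) and (15), $g_{\ell,v}\ge\gamma/2$. Hence
$$c_v\le M_v\le L\varepsilon+4\gamma^{-2}\sum_\ell m_{\ell,v}g_{\ell,v}^2 .$$
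Together with (6), this proves (17).

Now consider the arc on which $|\mathcal L-E_j|\le\delta\le\Delta/3$. Times with $\|\nabla\mathcal L\|\le\varepsilon^{1/4}$ contribute $o(1)$ to its length. At all other times, (17) gives
$$\|\nabla\mathcal L\|\le-C\dot{\mathcal L}\big/\sqrt{|\mathcal L-E_j|}.$$
The length is therefore at most $C\sqrt\delta+o(1)$. By (6), the same kind of bound holds for $\int\psi$ along the arc. We can thus choose a uniform $\delta_j$ for which both increments are less than 1.

Between two such arcs, (10) bounds first the norm and then the length uniformly, and (6) bounds $\int\psi$. There are at most $2^n$ values $E_j$, so the induction ends with a uniform $R$.

Finally, squaring (16) and summing over $\ell$ gives a uniform bound on $\int M_w\mathbf 1[t<\tau_w]$. By (11) and (13), the error in (3) is uniform. ∎

Call a quantity *small* if it is at most $\varepsilon^\kappa$ for some fixed $\kappa>0$. Call $v$ *blocked* if $\|u_{\ell,v}\|$ and $\beta_{\ell,v}$ are small at time $T\Lambda$ for every $\ell$.

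**Lemma A.7.** *Suppose that, for small $\varepsilon$, the skills in a fixed set $U$ have $\tau_v\le(T-1)\Lambda$ and all other skills are blocked. Then training settles. Every trained network is aligned, learns $U$, and misses the other skills, which no layer holds.*

*Proof.* Let $\kappa\le1/2$ be a common exponent for the blocked skills. By Lemma A.5, these skills have $\tau_v>T\Lambda$.

Continue the flow from $T\Lambda$ until $\min(t_1,\varepsilon^{-\kappa/2})$, stopping earlier if some $\|u_{\ell,v}\|$ has grown by a factor $\Lambda$. By (4), blocked skills satisfy
$$\|u_{\ell,v}\|+\beta_{\ell,v}\le C\Lambda^{2n}\varepsilon^\kappa$$
on this interval. They therefore do not reach $\tau_v$. Both $\int\chi$ and $\int|g_{\ell,v}|$ over the interval are $O(1)$, by Lemma A.4 and (13). By (11) and (14), every $\|u_{\ell,v}\|$ grows by at most a bounded factor, and $\|z\|=O(\varepsilon)$. So the interval extends to $\varepsilon^{-\kappa/2}$.

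Since $\int\psi\le C$, there is a time in $[(T-1)\Lambda,T\Lambda]$ at which $\psi=o(1)$. At that time $\mathcal L=E_U+o(1)$, by (8) and (12). On $[T\Lambda,\varepsilon^{-\kappa/2}]$, the blocked skills force $\mathcal L\ge E_U-o(1)$. The loss thus drops by $o(1)$ on this window, and the length theorem shows that $\theta$ moves by $o(1)$.

At time $T\Lambda$, the vector $z$ and the blocked heads tend to zero. Identity (8) then gives $r_v\to0$ for $v\in U$. ∎

**Three consequences of the race.** Since $E\le E_0+1$, we have $\rho_\ell\le\bar\rho$, where $\bar\rho$ depends only on $(\mathcal F,b,\eta)$. The following hold on any fixed horizon $[0,T\Lambda]$.

- **(R1)** By boundedness and (3), $I_{\ell,v}\le\Lambda+O(1)$. If $I_{\ell,v}\le q\Lambda+o(\Lambda)$ with $q<1$, then $\|u_{\ell,v}\|=o(\varepsilon^{(1-q)/2})$.
- **(R2)** By (12), the integral of $\beta_{\ell,v}$ up to time $\tau_{p(v)}$ is $O(1)$.
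- **(R3)** Suppose some layer has $\beta_{\ell,v}\ge\alpha-C\psi-o(1)$ after $\tau_{p(v)}$, with $\alpha>0$. Then (R1) forces $\tau_v\le\tau_{p(v)}+2\Lambda/(b_v\alpha)$, provided the horizon exceeds this time.

### A.4 Proof of Theorem 3.2

Here $a_\ell=1$. Set
$$T_0=2+\sum_{v\in\mathcal F}\frac{4\bar\rho}{b_vb_{p(v)}} .$$
Under the condition on the shares we take $T=T_0$, so the constants of Lemma A.6 depend only on $(\mathcal F,b,\eta)$. We also require $\vartheta\le1/(n+2)$, which implies $L\ge K+2$.

**Step 1: the heaviest root.** Work on the horizon $T_0\Lambda$. Before $\min_{v\in\mathcal F}\tau_v$, (12) gives $\rho_\ell=\rho_0+O(\psi)$. During this period every root has
$$I_{\ell,v}(t)=b_vt/\rho_0+O(1),$$
with a uniform error. Every other skill has $I_{\ell,v}=O(1)$, by (R2).

By (R1), the period ends by time $\rho_0\Lambda/b_\star+O(1)$. At its end, all heads of skills other than $\star$ are small. So the period ends at $\tau_\star$.

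For $t\ge\tau_\star$, the values $I_{\ell,\star}(t)$ agree across layers up to a uniform constant. Also $M_\star\asymp c_\star\asymp1$, where $\asymp$ denotes equality up to uniform factors. Lemma A.6 therefore gives
$$c_{\ell,\star}-c_{\ell-1,\star}\asymp m_{\ell,\star}\asymp\omega_\ell\qquad(\tau_\star\le t\le T_0\Lambda).\tag{18}$$

By Lemma A.5, these increments stay above some $\alpha_0>0$ on all of $[\tau_\star,t_1]$. Here $\alpha_0$ may depend on $L$ and $\theta^0$, but not on $\varepsilon$ or $T$. Hence there is $q<1$ such that
$$\rho_{\ell-1}\le q\rho_\ell\quad\text{for all }\ell\text{ and }\tau_\star\le t\le t_1.\tag{19}$$

**Step 2: the other trees.** Let $v\ne\star$ be a root and let $\ell\ge2$. Then $\beta_{\ell,v}\le\beta_{1,v}$ at all times, and $\beta_{\ell,v}\le q\beta_{1,v}$ after $\tau_\star$. Thus
$$I_{\ell,v}\le qI_{1,v}+(1-q)I_{1,v}(\tau_\star)\le\big(q+(1-q)b_v/b_\star\big)\Lambda+O(1).$$
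By (R1), all heads of $v$ outside layer 1 are small.

Now let $v$ have level $k\ge2$ in another tree. Assume inductively that all heads of its parent outside layer $k-1$ are small. Then $c_{\ell-1,p(v)}$ is $o(1)$ for $\ell<k$, and it equals $c_{p(v)}+o(1)$ for $\ell\ge k$. After $\tau_\star$, (19) gives $\beta_{\ell,v}\le q\beta_{k,v}+o(1)$ for every $\ell\ne k$. The time before $\tau_\star$ contributes $O(1)$ to $I_{\ell,v}$. By (R1), all heads of $v$ outside layer $k$ are small.

For each of these skills, including the roots, (12) gives
$$\beta_{|v|,v}\ge b_{p(v)}/\bar\rho-C\psi-o(1)$$
after $\tau_{p(v)}$. By (R3), they all have $\tau_v\le(T_0-1)\Lambda$.

**Step 3: the children of $\star$.** Stop at the first time a head of a child of $\star$, in a layer $\ell<L$, reaches norm $\varepsilon^{(1-q')/2}$. The number $q'<1$ is specified below.

Until this time, every strict descendant $w$ of $\star$ has $c_{L-1,w}=o(1)$, by Lemma A.2. Step 2 then gives
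$$\rho_\ell^2=A+c_{\ell,\star}^2+o(1)\qquad(K\le\ell<L),$$
where $A=A(t)\in[1,\bar\rho^2]$ does not depend on $\ell$.

Let $v$ be a child of $\star$ and let $t\ge\tau_\star$. The function $c\mapsto c/\sqrt{A+c^2}$ has derivative bounded away from zero on $[0,\bar\rho]$. The increments of $c_{\ell,\star}$ are at least $\alpha_0$, and $\beta_{L,v}\le1$. So there is $q'\in[\frac12,1)$, depending only on $\alpha_0$ and $\bar\rho$, such that
$$\beta_{\ell,v}\le q'\beta_{L,v}+o(1)\qquad(K<\ell<L).\tag{20}$$

We next extend (20) to $\ell\le K$. If $K\le1$, this is immediate because $\beta_{1,v}=0$. Otherwise, (18) gives
$$\beta_{\ell,v}\le CK\vartheta,\qquad\beta_{L,v}\ge(1-\vartheta)/C,$$
with $C$ uniform. We choose $\vartheta$ small enough that the first bound is at most half the second.

By (R1) and (R2), $I_{\ell,v}\le q'\Lambda+o(\Lambda)$ for every $\ell<L$. Hence the stopping time is never reached, and these heads are small.

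It remains to bound $\tau_v$. Under the condition on the shares, a further decrease of $\vartheta$ ensures that, after $\tau_\star$,
$$c_{L-1,\star}\ge c_\star-C\vartheta\ge b_\star/2-C\psi .$$
Then (R3) with $\alpha=b_\star/(2\bar\rho)$ gives $\tau_v\le(T_0-1)\Lambda$.

If $K\le1$ and the shares are arbitrary, use $\beta_{L,v}\ge\alpha_0/\bar\rho$ instead. Run Steps 2 and 3 on the horizon $T=T_0+2\bar\rho/(\alpha_0\min_vb_v)$. Then (R3) gives $\tau_v\le(T-1)\Lambda$.

**Step 4: the remaining descendants.** Let $w$ be a descendant of $\star$ of level at least 3, and let $v$ be its ancestor of level 2. Then $\beta_{\ell,w}\le Cc_{L-1,v}$, which is small by Step 3. So (3) gives $\|u_{\ell,w}\|=O(\varepsilon)$, and $w$ is blocked.

Lemma A.7 now applies. In any limit, small heads vanish, and every head of $\star$ is nonzero by Step 1. Each other learned skill has only one head that is not small, so that head must be nonzero. ∎

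### A.5 Proof of Theorem 3.3

A trained network is aligned and satisfies (18). A layer $K<\ell<L$ holds only $\star$. Lemma A.1 gives part 1 with $A_0=1+\sum b_v^2$, where the sum runs over the other trees.

This layer adds a vector of norm at most $m_{\ell,\star}\le C\omega_\ell$ to a vector of norm at least 1, which gives part 2. At such inputs $\|D\mathrm{LN}\|\le1$, which gives part 3.

Deleting the layer amounts to setting $m_{\ell,\star}=0$. By Lemma A.2, every $c_v$ changes by at most $C\omega_\ell$. Missed skills keep $c_v=0$, and learned skills had zero residual. The loss therefore rises by at most $C\omega_\ell^2$, which is part 4.

Each of the first $K$ layers is the only holder of some learned skill. So is layer $L$ if $\star$ has a child. Deleting such a layer sets the amplitude of that skill to zero and cannot improve any other coordinate. ∎

### A.6 Proof of Theorem 4.1 and Corollary 4.2

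Take
$$T=2+\frac{2\bar\rho}{\min_\ell a_\ell}\sum_{v\in\mathcal F}\frac1{b_vb_{p(v)}} .$$
We prove by induction on $k\le J$ that, on $[0,T\Lambda]$, all heads of level-$k$ skills outside layer $\ell_k$ are small.

Choose $q\in(0,1)$ with $a_\ell\le qa_{\ell_k}$ for every $\ell>\ell_{k-1}$ other than $\ell_k$. Stop when a level-$k$ head outside layer $\ell_k$ first reaches norm $\varepsilon^{(1-q)/2}$.

Until then, the layers strictly between $\ell_{k-1}$ and $\ell_k$ change every amplitude by $o(1)$. For levels below $k$ this is the induction hypothesis. For level $k$ it is the stopping rule. For higher levels it follows from $c_{\ell,w}\le Cc_{\ell,p(w)}$. Since $\rho_\ell$ is nondecreasing in $\ell$,
$$\rho_{\ell_k-1}\le\rho_{\ell-1}+o(1)\qquad(\ell>\ell_{k-1}).$$

Let $|v|=k$. The amplitude $c_{\ell-1,p(v)}$ equals $c_{p(v)}+o(1)$ for $\ell>\ell_{k-1}$, and it is $o(1)$ otherwise. For $k=1$ this holds because $c_{\ell,0}=1$, and for $k\ge2$ it follows from the induction hypothesis. Therefore
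$$\beta_{\ell,v}\le q\beta_{\ell_k,v}+o(1)\qquad(\ell\ne\ell_k).$$
By (R1), the stopping time is never reached. This completes the induction.

After $\tau_{p(v)}$, (12) gives
$$\beta_{\ell_k,v}\ge a_{\ell_k}b_{p(v)}/\bar\rho-C\psi-o(1).$$
So (R3) gives $\tau_v\le(T-1)\Lambda$ for every skill of level at most $J$.

Finally, let $|w|>J$, and let $v$ be its ancestor of level $J$. Since $\ell_J=L$, the quantity $\beta_{\ell,w}\le Cc_{L-1,v}$ is small. By (3), $w$ is blocked. Lemma A.7 proves the theorem.

For Corollary 4.2, decreasing scales have $\ell_k=k$. Every other schedule with distinct scales has $J<L$ and misses the last skill of a chain of length $L$. Under LNS, deleting layer $\ell$ removes the only nonzero head of each level-$\ell$ skill. By (4), this sets $c_v=0$ for all $|v|\ge\ell$. ∎

## Appendix B. Limitations

**Scope of Architectures and Tasks.** The attention patterns are fixed, each skill has its own head, and every level is supervised. There is no trainable embedding, normalization gain or final normalization. The FFN is trained but stays near zero. We report no experiments and do not show that this mechanism dominates in language models.

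**Optimization Regime.** The results concern population gradient flow, with $\varepsilon\to0$ before $L\to\infty$. We give no quantitative threshold for $\varepsilon$, and closer scales can require smaller $\varepsilon$. Adam, weight decay and initialization of order one are not covered. In particular, this limit does not capture the gains from scaled initialization that Sun et al. (2025) observe.

**Nature of the Failure.** The Pre-LN plateau is proved to last for time $\varepsilon^{-\kappa}$, where $\kappa$ may depend on $L$, the task and $\theta^0$. We do not claim that it lasts forever. The missed skills are descendants of the heaviest root, and Pre-LN learns the other trees completely.
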